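\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}

\title{A Short Analysis of Empirical Variance Guided Algorithms\\ for the Thresholding Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the thresholding bandit problem, in which $n$ pulls are
spent to decide which of $K$ arms have mean above a threshold.
\citet{zhong2017} proved that their empirical variance guided algorithm
succeeds with probability $1-\epsilon$ once $n$ exceeds a constant times
$\log(nK/\epsilon)\sum_k(\sigma_k^2\Delta_k^{-2}+\Delta_k^{-1})$. Their proof
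rests on an empirical Bernstein inequality and on concentration of the sample
standard deviation. We give a short, self-contained proof that uses neither.
Its main step is the inequality $e^{z-2z^2}+e^{-z}\le 2$ for small $z$, which
shows that strong evidence about an arm is either unlikely to arise or unlikely
to be reversed. The same argument covers the parameter free and asynchronous
variants. For the asynchronous ones, the originally stated delay term is false
with an absolute constant; we give a counterexample and prove corrected bounds.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a player learns about $K$ unknown reward
distributions by sampling them one at a time. In the thresholding version
\citep{locatelli2016}, the player has $n$ pulls and must then name the arms
whose mean is at least a given number $b$.

Let arm $k$ have rewards in $[0,1]$, variance $\sigma_k^2$, and mean at distance
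$\Delta_k$ from $b$. The main theorem of \citet[Theorem~2]{zhong2017} says that
their Empirical Variance guided Thresholding (EVT) algorithm needs, up to
logarithms, only
\[
H=\sum_{k=1}^K h_k,\qquad h_k=\frac{\sigma_k^2+\Delta_k}{\Delta_k^2},
\]
rounds. Three things make its proof heavy.
\begin{itemize}
\item It imports two concentration theorems: the empirical Bernstein inequality
of \citet{audibert2009}, and the bound of \citet{maurer2009} on the sample
standard deviation, which comes from the theory of self-bounding functions.
\item Its confidence widths are random and need not shrink as samples
accumulate. To reach the final round, it has to pass between the empirical and
the true variance three times.
\item The parameter free algorithm requires a second analysis, with its own
concentration event.
\end{itemize}

The proof given here has no confidence intervals. For an arm with $s$ samples,
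let $\hat h_s$ be the plug-in estimate of its $h$, and call $G_s=s/\hat h_s$ its
\emph{evidence}. We show that, with high probability,
\begin{enumerate}
\item[(a)] once the evidence is large, the empirical mean never crosses $b$ again;
\item[(b)] the evidence is large once $s/h$ is large.
\end{enumerate}
Some arm receives at least $nh_k/H$ pulls, so by (b) it has large evidence at
its last pull. The algorithm preferred that arm, so all arms had large evidence
at that round. By (a), all of them are classified correctly from then on.

Statement (b) is a Chernoff bound. For (a), let $X$ be a reward and
$Z=\lambda(X-b)$ with $\lambda$ small. Since $e^{Z-2Z^2}+e^{-Z}\le2$, one of the
two terms has expectation at most $1$. If it is the first, the random walk with
steps $Z-2Z^2$ is unlikely to climb. If it is the second, the walk with steps
$Z$ is unlikely to fall. In both cases a climb followed by a fall is unlikely,
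and we need not know which case holds. The true variance and the size of the
gap do not appear in this step. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\caption{The two proofs of the upper bounds.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.6cm}|p{5.6cm}|p{5.4cm}}
\hline
 & \citet{zhong2017} & This paper\\
\hline\hline
Probabilistic input & empirical Bernstein inequality; concentration of $\hat\sigma$
 & Markov's inequality at a stopping time; law of large numbers\\
Estimates controlled & $\hat\mu$ and $\hat\sigma$, each from both sides & $\hat h$, from above only\\
Parameter free case & four further lemmas & one further inequality\\
Prefactor in the error & $5nK$ & $2K\log_2(8n)$\\
\hline
\end{tabular}
\end{table}

The paper contributes the following.
\begin{itemize}
\item An elementary proof of the EVT theorem, for the algorithm and tuning
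exactly as originally stated, and of its parameter free counterpart
(Theorems~\ref{thm:evt} and~\ref{thm:pf}).
\item A correction of the asynchronous bounds. Theorems~4 and~5 of
\citet{zhong2017} are false if their constant is absolute
(Proposition~\ref{prop:counter}). We prove them with a constant that depends on
a ratio $\kappa$ defined below, and with an absolute constant when the delay
term is multiplied by $K$ (Theorems~\ref{thm:ap} and~\ref{thm:pf}).
\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item $X_{k,1},X_{k,2},\dots$: the i.i.d.\ rewards of arm
$k\in[K]=\{1,\dots,K\}$, with values in $[0,1]$, mean $\mu_k$ and variance
$\sigma_k^2$. Different arms are independent.
\item $U_b=\{k:\mu_k\ge b\}$ and $\Delta_k=|\mu_k-b|$.
\item $\hat\mu_{k,s}=\frac1s\sum_{j\le s}X_{k,j}$, \
$\hat\sigma_{k,s}^2=\frac1s\sum_{j\le s}(X_{k,j}-\hat\mu_{k,s})^2$, \ and \
$\hat\Delta_{k,s}=|\hat\mu_{k,s}-b|$.
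\item $\hat h_{k,s}=(\hat\sigma_{k,s}^2+\hat\Delta_{k,s})/\hat\Delta_{k,s}^2$
and $G_{k,s}=s/\hat h_{k,s}$. If $\hat\Delta_{k,s}=0$, we set
$\hat h_{k,s}=\infty$ and $G_{k,s}=0$.
\item $\ell=\log(nK)+\log(1/\epsilon)$, where $\epsilon\in(0,1)$ is the
permitted probability of error.
\end{itemize}
We assume $b\in[0,1]$, as otherwise the algorithms below cannot err, and
$\Delta_k>0$ for all $k$, as otherwise $H=\infty$. In particular $h_k\ge1$.

\paragraph{Organization}
Section~2 places the argument among earlier ones, Section~3 states the
algorithms and theorems, and Section~4 concludes. The supplementary material
contains the complete proofs.

\section{Related Works}

\citet{locatelli2016} obtain the complexity $\sum_k\Delta_k^{-2}$ without
estimating variances. Following \citet{audibert2010}, they examine the last
pull of an arm that received at least its share of the budget.
\citet{zhong2017} use this step, and so do we. Empirical variances also guide
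the algorithms of \citet{gabillon2011} and \citet{mukherjee2017}.

\citet{ouhamma2021} give a general analysis of thresholding index rules,
including that of \citet{tao2019}. They show that every index becomes large, and
that a large index makes an error unlikely. Our division into (b) and (a)
follows theirs. Their indices do not involve the empirical variance, and to ease
the analysis they report the signs at the round where the smallest index peaks.
EVT reports at round $n$, so a later reversal must also be excluded. We know of
no proof of the EVT theorem besides the original one.

Our tools are classical. The maximal inequality is that of \citet{ville1939},
known for random walks as Lundberg's inequality. Exponentials of a sum minus a
sum of squares are standard for self-normalized processes \citep{delapena2004}.
The dyadic grid for their parameter is taken from online learning
\citep{koolen2015,vanerven2016}, and our choice of that parameter resembles the
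approximately growth-optimal bets of \citet{waudby2024}. \citet{cho2025} use
betting supermartingales to label arms in the fixed confidence setting. The step
that we have not seen elsewhere is the two-case argument of
Lemma~\ref{lem:noreturn}.

\section{Algorithms and Results}

All algorithms in this section are due to \citet{zhong2017}. They are instances
of Algorithm~\ref{alg} and differ only in the index $B_k(t)$. After $t$ pulls
have been issued, $T_k(t)$ rewards of arm $k$ have been observed and $\tau_k(t)$
are pending. As in the original model, the observed ones are
$X_{k,1},\dots,X_{k,T_k(t)}$. For a weight $\delta\in[0,1]$, put
\[
N_k(t)=T_k(t)+\delta\tau_k(t).
\]

\begin{algorithm}[H]
\caption{Thresholding by the smallest index}\label{alg}
\begin{algorithmic}[1]
\STATE Observe two rewards from each arm
\FOR{$t=2K,\dots,n-1$}
\STATE Issue a pull of an arm $I_{t+1}\in\argmin_k B_k(t)$
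\ENDFOR
\STATE Return $\hat U_b(n)=\{k:\hat\mu_{k,T_k(n)}\ge b\}$
\end{algorithmic}
\end{algorithm}

\subsection{Empirical Variance Guided Thresholding (EVT)}

Here rewards arrive at once, so $N_k(t)=T_k(t)$. Given a parameter $a>0$, the
index is
\begin{equation}\label{eq:index}
B_k(t)=\hat\Delta_{k,T_k(t)}
\left(\frac{a}{N_k(t)}+\sqrt{\frac{a}{N_k(t)}}\,\hat\sigma_{k,T_k(t)}\right)^{-1}.
\end{equation}
The following contains Theorem~2 of \citet{zhong2017}. We have not optimized
the constants.

\begin{theorem}\label{thm:evt}
For $n>2K$, EVT with $a=n/H$ satisfies
\begin{equation}\label{eq:main}
\bP(\hat U_b(n)\ne U_b)\le 2K\log_2(8n)\exp\left(-\frac{n}{500H}\right).
\end{equation}
In particular, if $n\ge2000H\ell$, the probability of error is at most
$\exp(-n/(2000H))\le\epsilon/(nK)$.
\end{theorem}

For completeness we include the matching lower bound
\citep[Theorem~3]{zhong2017}, over the range of parameters that its original
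proof covers. The argument for it is a textbook one, and we claim no novelty
there.

\begin{theorem}\label{thm:lower}
Let $b=1/2$ and $H_0\ge7K$. For every algorithm with $n$ pulls there is an
instance with $H=H_0$ on which
\[
\bP(\hat U_b(n)\ne U_b)\ge\tfrac14e^{-8n/H_0}
\ge\exp\bigl(-10n/H_0-16\log(5nK)\bigr).
\]
\end{theorem}

\subsection{Asynchronous Parallel Version (AP-EVT)}

AP-EVT uses the index \eqref{eq:index} while rewards may be pending. The delays
are assumed to satisfy
\begin{equation}\label{eq:delay}
\tau_k(t)\le\eta T_k(t)\quad\text{and}\quad\sum_{i}\tau_i(t)\le\tau
\qquad\text{for all }k\in[K],\ t\le n.
\end{equation}

\begin{theorem}\label{thm:ap}
Let $n>2K$ and assume \eqref{eq:delay}. Put $H_*=(1+\delta\eta)^2H$ and run
AP-EVT with $a=(n-(1-\delta)\tau)/H_*$. Its probability of error is at most
$\epsilon$ under either of the conditions
\begin{enumerate}
\item[(i)] $n\ge2000\kappa^2\,[H_*\ell+(1-\delta)\tau]$, where
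$\kappa=(1+\eta)/(1+\delta\eta)$;
\item[(ii)] $n\ge8000\,[H_*\ell+(1-\delta)K\tau]$.
\end{enumerate}
\end{theorem}

The condition in \citet[Theorem~4]{zhong2017} is
\begin{equation}\label{eq:orig}
n\ge\Theta\,[H_*\ell+(1-\delta)\tau].
\end{equation}
Since $\kappa\le\min\{1+\eta,1/\delta\}$, Theorem~\ref{thm:ap} shows that
\eqref{eq:orig} suffices if $\Theta$ may depend on any one of $\eta$, $K$, or a
positive $\delta$. No absolute $\Theta$ suffices, and the factor $K$ in (ii)
cannot be removed.

\begin{proposition}\label{prop:counter}
Let $\delta=0$ and $b=1/4$, let $K$ be a multiple of $16$, and let all rewards
be uniform on $[0,1]$. Break ties by the smallest label. For every integer
$\tau\ge1$ there are delays satisfying \eqref{eq:delay} with $\eta=\tau$ under
which AP-EVT, with any $a>0$ and $n=2K+K\tau/16$, errs with probability at least
$1-28/K$.
\end{proposition}

In this example $H_*=16K/3$. Given $\Theta$, fix $K>\max\{16\Theta,56\}$ and let
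$\tau\to\infty$. Then \eqref{eq:orig} eventually holds with $\epsilon=1/2$,
although the probability of error exceeds $1/2$. The gap in the original proof
is in the choice of the helpful arm. It applies $\sum_i\tau_i(t)\le\tau$ with
$t$ the time of an arm's last pull, but this time differs from arm to arm.

\subsection{Parameter Free Versions (EVT$_{pf}$ and AP-EVT$_{pf}$)}

These algorithms, without and with delays respectively, replace
\eqref{eq:index} by
\begin{equation}\label{eq:pf}
B_k(t)=\sqrt{N_k(t)}\left(\sqrt{\hat\sigma_{k,T_k(t)}^2+\hat\Delta_{k,T_k(t)}}
-\hat\sigma_{k,T_k(t)}\right).
\end{equation}

\begin{theorem}\label{thm:pf}
Theorem~\ref{thm:evt} holds for EVT$_{pf}$. Theorem~\ref{thm:ap} holds for
AP-EVT$_{pf}$ with the smaller value $H_*=(1+\delta\eta)H$.
\end{theorem}

Proposition~\ref{prop:counter} holds for AP-EVT$_{pf}$ with the same proof, so
the remarks on \eqref{eq:orig} also apply to \citet[Theorem~5]{zhong2017}.

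\section{Conclusion and Future Work}

The guarantees of all four algorithms follow from two facts about a single
i.i.d.\ sequence: evidence grows, and large evidence is not reversed. Neither
requires an accurate estimate of the variance. With delays, an index that
ignores pending pulls can need order $K\tau$ rounds. We have not determined the
best dependence on $\delta$, $\eta$ and $\tau$ for $0<\delta<1$.

\begin{thebibliography}{99}\small

\bibitem[Audibert et~al.(2009)]{audibert2009}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.
\emph{Theoretical Computer Science}, 410(19), 2009.

\bibitem[Audibert et~al.(2010)]{audibert2010}
J.-Y. Audibert, S.~Bubeck, and R.~Munos.
Best arm identification in multi-armed bandits. In \emph{COLT}, 2010.

\bibitem[Cho et~al.(2025)]{cho2025}
B.~Cho, D.~Meier, K.~Gan, and N.~Kallus.
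Reward maximization for pure exploration: Minimax optimal good arm identification
for nonparametric multi-armed bandits. In \emph{AISTATS}, 2025. arXiv:2410.15564.

\bibitem[de~la Pe\~na et~al.(2004)]{delapena2004}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated
logarithm laws. \emph{Annals of Probability}, 32(3), 2004.

\bibitem[Gabillon et~al.(2011)]{gabillon2011}
V.~Gabillon, M.~Ghavamzadeh, A.~Lazaric, and S.~Bubeck.
Multi-bandit best arm identification. In \emph{NIPS}, 2011.

\bibitem[Koolen and van Erven(2015)]{koolen2015}
W.~M. Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Locatelli et~al.(2016)]{locatelli2016}
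A.~Locatelli, M.~Gutzeit, and A.~Carpentier.
An optimal algorithm for the thresholding bandit problem.
In \emph{ICML}, 2016. arXiv:1605.08671.

\bibitem[Maurer and Pontil(2009)]{maurer2009}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization. In \emph{COLT}, 2009.

\bibitem[Mukherjee et~al.(2017)]{mukherjee2017}
S.~Mukherjee, K.~P. Naveen, N.~Sudarsanam, and B.~Ravindran.
Thresholding bandits with augmented UCB. In \emph{IJCAI}, 2017. arXiv:1704.02281.

\bibitem[Ouhamma et~al.(2021)]{ouhamma2021}
R.~Ouhamma, R.~Degenne, P.~Gaillard, and V.~Perchet.
Online sign identification: Minimization of the number of errors in thresholding
bandits. In \emph{NeurIPS}, 2021. arXiv:2110.09133.

\bibitem[Tao et~al.(2019)]{tao2019}
C.~Tao, S.~Blanco, J.~Peng, and Y.~Zhou.
Thresholding bandit with optimal aggregate regret.
In \emph{NeurIPS}, 2019. arXiv:1905.11046.

\bibitem[van Erven and Koolen(2016)]{vanerven2016}
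T.~van Erven and W.~M. Koolen.
MetaGrad: Multiple learning rates in online learning. In \emph{NIPS}, 2016.

\bibitem[Ville(1939)]{ville1939}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society B}, 86(1), 2024. arXiv:2010.09686.

\bibitem[Zhong et~al.(2017)]{zhong2017}
J.~Zhong, Y.~Huang, and J.~Liu.
Asynchronous parallel empirical variance guided algorithms for the thresholding
bandit problem. arXiv:1704.04567, 2017.

\end{thebibliography}

\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

We prove two lemmas about a single arm and deduce Theorem~\ref{thm:evt}. The
variants, the counterexample and the lower bound come afterwards.

\paragraph{A single arm}
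We use two standard facts. First, if $Z_1,Z_2,\dots$ are i.i.d.\ with
$\E e^{Z_1}\le1$, then for $x>0$,
\begin{equation}\label{eq:ville}
\bP(\exists s:\ Z_1+\dots+Z_s\ge x)\le e^{-x}.
\end{equation}
This is Markov's inequality for the supermartingale $e^{Z_1+\dots+Z_s}$, stopped
when it first reaches $e^x$. Second,
\begin{equation}\label{eq:taylor}
e^{z+cz^2}\le1+z+(c+1)z^2\qquad\text{for }|z|\le\tfrac18,\ |c|\le2.
\end{equation}
Indeed, $w=z+cz^2$ has $|w|\le\frac54|z|\le\frac5{32}$, so Taylor's formula
gives $e^w-1-w\le0.6w^2\le z^2$.

Fix an arm and drop its subscript. Let $Y_j=X_j-b\in[-1,1]$ and
$W_s=Y_1+\dots+Y_s$. For $|\lambda|\le\frac18$, define
\[
F_s(\lambda)=\sum_{j\le s}(\lambda Y_j-2\lambda^2Y_j^2)
=s\left[\lambda(\hat\mu_s-b)-2\lambda^2(\hat\sigma_s^2+\hat\Delta_s^2)\right].
\]

\begin{lemma}[Large evidence is not reversed]\label{lem:noreturn}
Let $L\ge1$. With probability at least $1-2\log_2(4n)e^{-L/20}$, the following
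holds: if $s\le n$ and $G_s\ge L$, then $(\hat\mu_{s'}-b)(\mu-b)>0$ for all
$s'\ge s$.
\end{lemma}

\begin{proof}
Put $x=L/20$. For $|\lambda|\le\frac18$, let $R_\lambda$ be the event that
$F_s(\lambda)\ge x$ and $\lambda W_{s'}\le0$ for some $s\le s'$. By
\eqref{eq:taylor}, for $|z|\le\frac18$,
\[
e^{z-2z^2}+e^{-z}\le(1+z-z^2)+(1-z+z^2)=2.
\]
Hence at least one of the following cases holds.
\begin{itemize}
\item $\E e^{\lambda Y_1-2\lambda^2Y_1^2}\le1$. By \eqref{eq:ville}, the
probability that $F_s(\lambda)$ ever reaches $x$ is at most $e^{-x}$.
\item $\E e^{-\lambda Y_1}\le1$. When $F_s(\lambda)$ first reaches $x$, we have
$\lambda W_s\ge x$. This is a stopping time, so the later steps are fresh
i.i.d.\ copies. By \eqref{eq:ville}, the conditional probability that
$\lambda W$ then falls by $x$ is at most $e^{-x}$.
\end{itemize}
In both cases $\bP(R_\lambda)\le e^{-x}$. So, with the stated probability,
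$R_\lambda$ occurs for no $\lambda$ in
\[
\Lambda=\{\pm2^{-j}/8:\ j=0,1,\dots,\lceil\log_2n\rceil\}.
\]

On this event, suppose that $s\le n$ and $G_s\ge L$. The number
$\theta=(\hat\mu_s-b)/(\hat\sigma_s^2+\hat\Delta_s)$ lies in $[-1,1]$ and,
because $\hat\Delta_s^2\le\hat\Delta_s$, satisfies
\[
\theta W_s=G_s,\qquad\theta^2\sum_{j\le s}Y_j^2\le G_s.
\]
The first relation gives $|\theta|\ge1/n$, so $\Lambda$ contains some
$\lambda=r\theta$ with $\frac1{16}\le r\le\frac18$. For it,
$F_s(\lambda)\ge(r-2r^2)G_s\ge\frac7{128}L\ge x$. Since $R_\lambda$ does not
occur, $W_{s'}$ is nonzero and of constant sign for $s'\ge s$. By the law of
large numbers, that sign is almost surely the sign of $\mu-b$.
\end{proof}

\begin{lemma}[Evidence grows]\label{lem:grow}
Let $u>0$. With probability at least $1-e^{-u/100}$, we have $\hat h_s\le3h$ for
all $s\ge uh$.
\end{lemma}

\begin{proof}
Take $\lambda=\frac18(\mu-b)/(\sigma^2+\Delta)$. Then $|\lambda|\le\frac18$,
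$\E\lambda Y_1=\frac1{8h}$ and $\E\lambda^2Y_1^2\le\frac1{64h}$. By
\eqref{eq:taylor},
\[
\E e^{-\lambda Y_1+2\lambda^2Y_1^2}\le1-\frac1{8h}+\frac3{64h}\le e^{-5/(64h)}.
\]
Apply \eqref{eq:ville} to $Z_j=\frac5{64h}-\lambda Y_j+2\lambda^2Y_j^2$. With
the stated probability, every $s\ge uh$ satisfies
$F_s(\lambda)\ge\frac{5s}{64h}-\frac u{100}\ge\frac s{15h}$. Using
$2\lambda^2\le|\lambda|/4$ and then maximizing a quadratic in $|\lambda|$, we get
\[
\frac1{15h}\le\frac{F_s(\lambda)}s
\le\frac54|\lambda|\hat\Delta_s-2\lambda^2(\hat\sigma_s^2+\hat\Delta_s)
\le\frac{25}{128\hat h_s}\le\frac1{5\hat h_s}.\qedhere
\]
\end{proof}

\paragraph{Parameter-dependent case: Theorems~\ref{thm:evt} and~\ref{thm:ap}}
Write $Q_k(t)=N_k(t)/\hat h_{k,T_k(t)}$; without delays this is the evidence
$G_{k,T_k(t)}$. Omitting $k$ and $t$, the index \eqref{eq:index} satisfies
$1/B=\alpha+\sqrt\beta$, where $\alpha=a/(N\hat\Delta)$ and
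$\beta=a\hat\sigma^2/(N\hat\Delta^2)$ have sum $a/Q$. For any $\rho\ge1$ we have
$\sqrt\beta\le\rho\beta+\frac1{4\rho}$, and also
$\alpha+\beta\le\max\{1,\sqrt\beta\}/B\le\max\{1,1/B\}/B$. Therefore
\begin{equation}\label{eq:BQ}
\frac1B\le\frac{\rho a}Q+\frac1{4\rho}
\qquad\text{and}\qquad Q\ge a\min\{B,B^2\}.
\end{equation}
If $\hat\Delta=0$, then $B=Q=0$ and \eqref{eq:BQ} holds with $1/0=\infty$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:evt}]
We may assume $a=n/H\ge500$, since otherwise the bound \eqref{eq:main} exceeds
$1$. Apply the two lemmas to every arm, with $L=a/25$ and $u=3a/4$. The total
probability of failure is at most the right side of \eqref{eq:main}. Suppose
that there is no failure.

Since $\sum_kT_k(n)=n=a\sum_kh_k$, some arm $k$ has $T_k(n)\ge ah_k>2$. Let
$t+1$ be the time of its last pull. Then $T_k(t)\ge ah_k-1\ge uh_k$, so
$Q_k(t)\ge u/3=a/4$ by Lemma~\ref{lem:grow}. By \eqref{eq:BQ} with $\rho=1$, we
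get $B_k(t)\ge1/5$. Arm $k$ had the smallest index, so every arm $i$ has
$B_i(t)\ge1/5$, and \eqref{eq:BQ} gives $G_{i,T_i(t)}=Q_i(t)\ge a/25=L$. By
Lemma~\ref{lem:noreturn}, every arm is classified correctly at round $n$. This
proves \eqref{eq:main}.

The last claim follows because $n\ge3$ gives
$2K\log_2(8n)\le(nK)^3\le e^{3\ell}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ap}]
In case (ii), redefine $\kappa=2$. Put $\rho=1+\delta\eta$ and $v=n/(\kappa H)$,
and note that $N_k(t)\le\rho T_k(t)$. Either condition implies
\[
v\ge2000\rho\ell\qquad\text{and}\qquad2000\kappa^2\ell\le a\le\kappa v/\rho^2.
\]
Apply the two lemmas to every arm, with $L=80\ell$ and $u=3v/(4\rho)$. The total
probability of failure is at most $2K\log_2(8n)e^{-4\ell}\le\epsilon$. Suppose
that there is no failure.

\textbf{Step 1: one arm.} Let $P_k=T_k(n)+\tau_k(n)$, so that $\sum_kP_k=n$. We
choose an arm $k$ as follows, and let $t+1$ be the time of its last pull, so
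that $T_k(t)+\tau_k(t)=P_k-1$.
\begin{itemize}
\item In case (i), take $k$ with $P_k\ge\kappa vh_k$. From
$\tau_k(t)\le\eta T_k(t)$ we get $N_k(t)\ge(P_k-1)/\kappa$.
\item In case (ii), $\sum_k(P_k-(1-\delta)\tau)\ge n/2=vH$. Take $k$ with
$P_k-(1-\delta)\tau\ge vh_k$. From $\tau_k(t)\le\tau$ we get
$N_k(t)\ge P_k-1-(1-\delta)\tau$.
\end{itemize}
In both cases $P_k>2$ and $N_k(t)\ge vh_k-1\ge\frac34vh_k$. Thus
$T_k(t)\ge uh_k$, and Lemma~\ref{lem:grow} gives $Q_k(t)\ge v/4$.

\textbf{Step 2: all arms.} By \eqref{eq:BQ}, every arm $i$ satisfies
\[
\frac1{B_i(t)}\le\frac1{B_k(t)}\le\frac{4\rho a}v+\frac1{4\rho}\le\frac{5\kappa}\rho,
\qquad\text{hence}\qquad Q_i(t)\ge\frac{\rho a}{25\kappa^2}\ge\rho L.
\]
So $G_{i,T_i(t)}\ge Q_i(t)/\rho\ge L$, and Lemma~\ref{lem:noreturn} finishes the
proof.
\end{proof}

\paragraph{Parameter free case: Theorem~\ref{thm:pf}}
\begin{proof}
The index \eqref{eq:pf} equals
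$\sqrt N\hat\Delta/(\sqrt{\hat\sigma^2+\hat\Delta}+\hat\sigma)$ when
$\hat\Delta>0$, and $0$ otherwise. Hence $Q/4\le B^2\le Q$, and
$B_i(t)\ge B_k(t)$ implies $Q_i(t)\ge Q_k(t)/4$. Use this in place of
\eqref{eq:BQ} in the two proofs above. In the first, with $a$ standing for
$n/H$, it gives $Q_i(t)\ge a/16\ge L$. In the second, $a$ is no longer needed
and $v\ge2000\rho\ell$ still holds with $H_*=\rho H$, so
$Q_i(t)\ge v/16\ge\rho L$.
\end{proof}

\paragraph{Counterexample: Proposition~\ref{prop:counter}}
\begin{proof}
After the initialization, group the pulls into blocks of length $\tau$, and
deliver the rewards of a block when its last pull has been issued. This
satisfies \eqref{eq:delay} with $\eta=\tau$. As $\delta=0$, no index changes
within a block, so the whole block goes to one arm. Hence at most $K/16$ arms
receive a third pull.

After two pulls, each arm is misclassified independently with probability
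$\bP(X_1+X_2<\frac12)=\frac18$. By Chebyshev's inequality, more than $K/16$ arms
are misclassified at that point, except with probability at most
$(7K/64)/(K/16)^2=28/K$. One of these arms is never pulled again.
\end{proof}

\paragraph{Lower bound: Theorem~\ref{thm:lower}}
\begin{proof}
Since $H_0\ge7K$, there is $\Delta\in(0,\frac14]$ with
$K(\frac14-\Delta^2+\Delta)/\Delta^2=H_0$, and then $\Delta^2\le K/(2H_0)$. Let
$\bP_0$ be the law of the run when all arms are Bernoulli$(\frac12+\Delta)$.
Choose $i$ with $\E_0T_i(n)\le n/K$, and let $\bP_i$ be the law when arm $i$ is
changed to Bernoulli$(\frac12-\Delta)$. Both instances have $H=H_0$. The chain
rule for relative entropy \citep[Lemma~15.1]{lattimore2020} gives
\[
\mathrm{KL}(\bP_0,\bP_i)=\E_0T_i(n)\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}
\le\frac nK\cdot16\Delta^2\le\frac{8n}{H_0}.
\]
The Bretagnolle--Huber inequality \citep[Theorem~14.2]{lattimore2020} states
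that $\bP_0(A)+\bP_i(A^c)\ge\frac12e^{-\mathrm{KL}(\bP_0,\bP_i)}$ for every
event $A$. With $A=\{i\notin\hat U_b(n)\}$, it shows that on one of the two
instances the probability of error is at least $\frac14e^{-8n/H_0}$.
\end{proof}

\end{document}
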